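\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\one}{\mathbf 1}

\title{\Large\bfseries The exact dependence of ReLU memorization capacity\\ on separation and the number of labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, including the leading constant, how many $\delta$-separated points with labels from a set of size $C$ can always be memorized by a ReLU network of width $W$ and depth $L$, when $L\to\infty$ and $L=W^{o(1)}$. For fixed $C$ and $\delta=W^{-\alpha L}$, the number of samples per parameter is asymptotic to $L\log W/(2\log C)$ if $0<\alpha<1$, and tends to $2+1/(\alpha-1)$ if $\alpha>1$. One formula covers all $C$ and all $\delta\le W^{-3}$, apart from a narrow window around $\delta=W^{-L}$. It shows that only the excess of $\log(\delta^{-1})$ over $L\log W$ costs capacity, and that separation has no first-order effect once $C\ge W^{L/2}$. The underlying lower bound on network size holds at every width $W\ge2$ and every depth, and gives a quantitative form of Sontag's bound of two samples per parameter.
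\end{abstract}

\section{Introduction}

A basic measure of the expressive power of a network architecture is the number of labeled samples that it can always fit. For deep ReLU networks, this number depends strongly on how close the inputs may be. If they are only assumed to be distinct, then fitting $N$ samples takes a number of parameters linear in $N$. This many suffice \cite{Yun}, and Sontag \cite{Sontag} showed that $P$ parameters cannot shatter all sets of more than $2P+1$ points.

Far fewer parameters suffice when the inputs lie in the unit ball at mutual distance at least $\delta$. For fixed dimension and polynomially small $\delta$, Park et al.\ \cite{Park} used about $N^{2/3}$ parameters, and Vardi, Yehudai and Shamir \cite{Vardi} about $\sqrt N$. Nagler and Langer \cite{NL} gave a construction with flexible width and depth and controlled weights. Siegel \cite{Siegel} proved that $P\ge N/6$ is necessary when $\delta$ is exponentially small in $N$, and asked for the precise dependence on $\delta$.

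The work closest to ours is that of Yang and Yang \cite{YY}. For fixed dimension and $C$ labels, they constructed memorizing networks whose width $W$ and depth $L$ satisfy
\begin{equation}\label{eq:YY}
W^2L^2\log W\lesssim N\bigl(\log(\delta^{-1})+\log C\bigr).
\end{equation}
Their lower bounds give the optimal order in several regimes, for instance when $\log(\delta^{-1})\asymp\log C\asymp\log N$. In general, however, the two sides of their analysis treat separation differently. The construction pays for $\log(\delta^{-1})$ bits per sample, while the counting argument charges only for $[\log(\delta^{-1})-L\log(W+1)]_+$.

We show that the second quantity is the true cost, and we find the exact constants. All logarithms are to base two. Put
\begin{equation}\label{eq:Hsc}
H=L\log W,\qquad s=[\log(\delta^{-1})-H]_+,\qquad c=\log C,
\end{equation}
and
\begin{equation}\label{eq:Phi}
\Phi=\begin{cases}
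2+\dfrac{H-2c}{s+2c}&\text{if }2c\le H,\\[10pt]
1+\dfrac{H}{2c}&\text{if }2c\ge H.
\end{cases}
\end{equation}
Let $N^*$ be the largest $N$ such that networks of width $W$ and depth $L$ memorize every $\delta$-separated dataset of at most $N$ samples with $C$ labels. Our main result is
\begin{equation}\label{eq:main}
N^*=(1+o(1))\,\Phi\,W^2L.
\end{equation}
It holds in every input dimension and for $\delta\le W^{-3}$, provided that
\begin{equation}\label{eq:regime}
L\to\infty,\qquad \log L=o(\log W),\qquad
\frac{|\log(\delta^{-1})-H|+c}{L+\log\log W}\to\infty .
\end{equation}
The restriction $\delta\le W^{-3}$ only ensures that the hard datasets fit on a diameter of the ball. Since $L+\log\log W=o(H)$, the last condition in \eqref{eq:regime} excludes a window of vanishing relative size around $\log(\delta^{-1})=H$.

In terms of orders, \eqref{eq:main} says that
\[
N^*\asymp W^2L+\frac{W^2L^2\log W}{[\log(\delta^{-1})-L\log W]_++\log C}.
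\]
This determines how far \eqref{eq:YY} can be improved. For $C=2$ and $\delta=W^{-\alpha L}$ with fixed $0<\alpha<1$, the capacity exceeds the number of samples given by \eqref{eq:YY} by a factor of order $L\log W$. Our main interest is the range $\alpha>1$, where $\delta^{-1}$ exceeds the number of linear pieces that the network can have along a line. There
\[
\frac{N^*}{W^2L}\longrightarrow 2+\frac1{\alpha-1},
\]
which describes the passage from superlinear capacity down to Sontag's bound.

The formula has a simple interpretation. A weight in layer $\ell$ can deliver to the last layer about $(L-\ell)\log W$ bits, which is $H/2$ on average, and also one real number. Every sample needs $c$ bits for its label, but only every second sample needs $s$ bits for its position. One real number can replace both the position and the label of one sample. With $\kappa$ samples per weight, the number of bits needed per weight is therefore
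\begin{equation}\label{eq:psi}
\psi(\kappa)=[\kappa/2-1]_+\,s+[\kappa-1]_+\,c,
\end{equation}
and $\Phi$ is the unique solution of $\psi(\Phi)=H/2$.

Several ingredients come from earlier work. We store blocks of samples as in \cite{Vardi,YY}, and read them by bit extraction \cite{BMM,BHLM}. Shrinking the range of the inputs before looking up labels is an idea of \cite{Park}. Here it is done by a random hash in the spirit of \cite{CW}, which runs alongside the memory through all $L$ layers. Addressing a weight matrix by row and column goes back to \cite{Huang,Yun}, and storing values without their keys is the retrieval problem in data structures \cite{DP}. The lower bound uses the close pairs of \cite{Sontag,Siegel,YY}. We count such datasets by sample compression \cite{LW}, in place of sign patterns on a fine grid, and this is what makes the constant sharp.

Section~\ref{sec:main} gives the construction, Section~\ref{sec:opt} proves its optimality, and Section~\ref{sec:end} lists what remains open. We write $[n]=\{1,\dots,n\}$ and $[t]_+=\sigma(t)=\max\{t,0\}$. The fractional part of $t$ is $\{t\}$, and $\one[\cdot]$ is an indicator. We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ if also $Y\lesssim X$.

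\section{Main result}\label{sec:main}

We use the network class of \cite{YY}. Thus $\NN(W,L)$ consists of the functions
\[
\mathcal A_L\circ\sigma\circ\mathcal A_{L-1}\circ\dots\circ\sigma\circ\mathcal A_0:\R^d\to\R,
\]
where the $\mathcal A_\ell$ are affine maps with arbitrary real coefficients, $\sigma$ acts coordinatewise, and each of the $L$ hidden layers has at most $W$ neurons. Let $C\ge2$. A dataset $\{(\bx_i,y_i)\}_{i=1}^N\subset\R^d\times[C]$ is \emph{admissible} if $\|\bx_i\|\le1$ for all $i$ and $\|\bx_i-\bx_j\|\ge\delta$ for $i\ne j$, in the Euclidean norm. A network $F$ \emph{memorizes} it if $F(\bx_i)=y_i$ for all $i$.

\begin{theorem}\label{thm:upper}
Fix $\varepsilon\in(0,1)$, and let $W,L,d,\delta,C$ vary along a sequence satisfying \eqref{eq:regime}. For all sufficiently late terms, every admissible dataset with
\[
N\le(1-\varepsilon)\,\Phi\,W^2L
\]
samples is memorized by a network in $\NN(W,L)$.
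\end{theorem}

The network has two branches that run side by side. The wide branch retrieves a record describing the block of samples that contains the input. The narrow branch computes a short key that distinguishes the samples of this block. The key meets the record only in the last hidden layer, so both branches can use essentially the full depth.

\subsection{Constructive proof}

Fix an admissible dataset. A \emph{quantity} is a real function on its inputs, and so takes finitely many values. It is \emph{available at layer $\ell$} if, on these inputs, it equals an affine function of the outputs of the $\ell$-th hidden layer. The input is layer $0$. The letter $M$ denotes a sufficiently large constant, which may depend on the dataset and differ between uses.

\begin{lemma}\label{lem:tools}
Let $v$ and $y\ge0$ be available at layer $\ell$.
\begin{enumerate}
\item[(1)] One neuron makes $v$ available at layer $\ell+1$.
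\item[(2)] Two neurons make $y\,\one[v\ge0]$ available at layer $\ell+1$.
\item[(3)] Let $q>0$, let $w$ be a positive integer, and suppose $v<wq$. At most $2w$ neurons make available at layer $\ell+1$ the quantity equal to $v\bmod q$ where $v\ge0$, and to $0$ where $v<0$. If $v\ge0$, the same neurons make every function of $\lfloor v/q\rfloor$ available.
\item[(4)] Suppose that $h$ is constant on each of at most $W^2$ disjoint intervals covering the values of $v$. For large $W$, the quantity $h(v)$ can be made available at layer $\ell+48$ with at most $3W/4+2$ neurons per layer.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1) use $\sigma(v+M)-M$, and for (2) use $\sigma(Mv+y)-\sigma(Mv)$. For (3) use
\[
\sigma(v)-q\sum_{k=1}^{w-1}\one[v\ge kq].
\]
When $v\ge0$, every function of $\lfloor v/q\rfloor$ is an affine function of these indicators.

For (4) we use \cite[Lemma 4.2]{Yang}, also stated as \cite[Lemma 2.4]{YY}: a continuous piecewise linear function with at most $6W_1^2L_1$ breakpoints agrees with a network in $\NN(6W_1+2,2L_1)$ on any bounded interval containing these breakpoints. On the values of $v$, the function $h$ agrees with a continuous piecewise linear function having at most $2W^2$ breakpoints. Take $W_1=\lfloor W/8\rfloor$ and $L_1=24$.
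\end{proof}

We call operation (1) \emph{carrying}, and operation (3) a \emph{reduction of radix $w$}. Set $\eta=\varepsilon/10$, $\lambda=\log W$, $E=L+\log\lambda$, and
\[
A=\lfloor(1-\eta)W\rfloor,\qquad \mu=\lfloor(1-\eta)\lambda\rfloor,\qquad m=L-300,\qquad
S=2\lfloor(1-2\eta)m\Phi/2\rfloor .
\]
Implied constants in this section may depend on $\eta$, and estimates are asserted for late terms of the sequence. Since $1\le\Phi\le1+H/2$, we have
\begin{equation}\label{eq:S}
S\to\infty,\qquad \log S=O(\log L+\log\lambda)=o(\lambda),\qquad N\le A^2S\le W^3 .
\end{equation}

\medskip\noindent\textbf{Step 1: Blocks.}
Choose a linear functional that is injective on the inputs, and sort the samples by its value. Divide them into $A^2$ consecutive blocks of at most $S$ samples each, indexed by $(a,b)\in[A]^2$. By Lemma~\ref{lem:tools}(4), any quantity that depends only on the block can be computed from this functional in $48$ layers.

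\medskip\noindent\textbf{Step 2: Keys.}
Let $J=\lceil2\lambda\rceil+2$, and define the radices
\[
w_\ell=\Bigl\lfloor\frac{\eta W}{4J}\Bigr\rfloor\quad(\ell\le289),\qquad
w_\ell=\Bigl\lfloor\frac{\eta W}{4}\Bigr\rfloor\quad(289<\ell<L),\qquad
w_L=\Bigl\lfloor\frac{W}{128S^2}\Bigr\rfloor .
\]
Put
\[
Q=\frac{w_1\cdots w_L}{3\lambda},\qquad \tau=\min\{1,Q\delta\},\qquad \rho=\lceil\log(16S^2/\tau)\rceil .
\]
By \eqref{eq:S},
\begin{equation}\label{eq:rho}
\log Q=H-O(E),\qquad \rho\le s+O(E).
\end{equation}

\begin{lemma}\label{lem:keys}
There are affine functions $v_1,\dots,v_J$ on $\R^d$, mapping all inputs into $[0,w_1\cdots w_L)$, with the following property. Each block has an index $j\in[J]$ such that the numbers $2^\rho\{v_j(\bx)\}$, for $\bx$ in the block, lie in $[0,2^\rho-1]$ and differ pairwise by at least $2$.
\end{lemma}

\begin{proof}
Let $v(\bx)=Q(\langle\bg,\bx\rangle+\lambda)+\xi$, where $\bg$ is a standard Gaussian vector and $\xi$ is independent and uniform on $[0,1)$. For distinct inputs $\bx,\bx'$, the difference $X=v(\bx)-v(\bx')$ is Gaussian with standard deviation at least $\tau$. Its density $\varphi$ is unimodal, so for every $t$
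\[
\sum_{k\in\mathbb Z}\varphi(t+k)\le1+\max\varphi\le2/\tau .
\]
If $2^\rho\{v(\bx)\}$ and $2^\rho\{v(\bx')\}$ differ by less than $2$, then $X$ is within $2^{1-\rho}$ of an integer. This has probability at most $8\cdot2^{-\rho}/\tau\le1/(2S^2)$. Also, $2^\rho\{v(\bx)\}>2^\rho-1$ has probability $2^{-\rho}$. Hence $v$ fails on a given block with probability at most $1/4+S2^{-\rho}\le1/2$.

Take $J$ independent copies of $v$. The probability that all copies fail on some block is at most $W^22^{-J}\le1/4$. The probability that $|\langle\bg,\bx\rangle|\ge\lambda$ for some copy and some input is at most $2JNe^{-\lambda^2/2}=o(1)$. Outside this last event, all values lie in $[0,2\lambda Q+1)\subset[0,3\lambda Q)$. So a suitable choice exists.
\end{proof}

Fix such an index $j$ for each block, and call $2^\rho\{v_j(\bx)\}$ the \emph{key} of $\bx$. Since $2^\rho\ge16S^2$, we can add dummy keys with arbitrary labels until every block has exactly $S$ keys
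\[
0\le z_1<\dots<z_S\le2^\rho-1,\qquad z_{i+1}-z_i\ge2 .
\]
Within a block, we denote their labels by $y_1,\dots,y_S$.

In layers $1$ to $288$ we compute $a,a^2,b,b^2,j,j^2$ one after another by Step~1, carrying the functional and the earlier results. This takes at most $3W/4+9$ neurons per layer.

In parallel, layer $\ell\le288$ reduces each of $v_1,\dots,v_J$ modulo $w_{\ell+1}\cdots w_L$ by a reduction of radix $w_\ell$. Layer $289$ does the same, except that $M(i-j)^2$ is first subtracted from the input of the $i$-th reduction. This is possible because $(i-j)^2$ is affine in $j$ and $j^2$. All reductions with $i\ne j$ then return $0$, so the sum of the outputs is the residue of $v_j$. From there on we apply one reduction per layer to this sum. With at most $\eta W/2$ neurons per layer, the quantity
\begin{equation}\label{eq:vbar}
\bar v=v_j(\bx)\bmod w_L
\end{equation}
is thus available at layer $L-1$.

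\medskip\noindent\textbf{Step 3: Records.}
The following lemma uses almost every weight of the network. Its proof is in Section~\ref{sec:memory}.

\begin{lemma}\label{lem:memory}
Assign to each $(a,b)\in[A]^2$ an arbitrary record of $m$ real numbers and $\mu m(m-1)/2$ bits. If $a,a^2,b,b^2$ are available at layer $\ell_0$, then all entries of the record of $(a,b)$ can be made available at layer $\ell_0+m+1$, using at most $A+4+m2^{\mu+1}+\mu m^2$ neurons per layer.
\end{lemma}

We apply it with $\ell_0=288$. The record is then available at layer $L-11$, the width used is $A+o(W)$, and the number of bits in a record is
\begin{equation}\label{eq:budget}
\mu m(m-1)/2=(1-\eta-o(1))\,mH/2 .
\end{equation}

\medskip\noindent\textbf{Step 4: The last layer.}
We will attach to each block a function $\Psi:\R\to\R$ with two properties.
\begin{enumerate}
\item[(D1)] $\Psi$ vanishes outside $[0,2^\rho)$, and $\Psi(z_i)=y_i$ for all $i\in[S]$.
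\item[(D2)] At most two layers of width $o(W)$ turn the record into a list of $o(W)$ quantities. From this list and any available $z$, one layer of at most $128S^2$ neurons computes $\Psi(z)$.
\end{enumerate}
Given these, carry the list to layer $L-1$ and let the last hidden layer compute
\[
F(\bx)=\sum_{p=0}^{w_L-1}\Psi\bigl(2^\rho(\bar v-p)\bigr).
\]
This takes at most $128S^2w_L\le W$ neurons. Only the term $p=\lfloor\bar v\rfloor$ can be nonzero, and by \eqref{eq:vbar} its argument is the key of $\bx$. So $F$ memorizes the dataset. Every earlier layer has at most $\max\{3W/4+9,\,A+o(W)\}+\eta W/2\le W$ neurons, so $F\in\NN(W,L)$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It remains to choose the records and the functions $\Psi$. By passing to subsequences, we may assume that one of the following holds:
\begin{enumerate}
\item[(i)] $s+c\to\infty$ and $\rho\le s+o(s+c)$;
\item[(ii)] $s=0$, $2^\rho\le32S^2$ and $c=o(\lambda)$.
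\end{enumerate}
Indeed, if $(s+c)/E\to\infty$, then \eqref{eq:rho} gives (i). If $s+c=O(E)$, then \eqref{eq:regime} forces $(H-\log(\delta^{-1}))/E\to\infty$. Hence $s=0$, $\tau=1$ and $2^\rho\le32S^2$. In that situation, $c/\rho\to\infty$ gives (i), while $c=O(\rho)$ gives (ii) by \eqref{eq:S}.

\medskip\noindent\textbf{Case (i).}
For each $k\in[S/2]$ we store an \emph{anchor} $t_k\in(z_{2k}-1,z_{2k}]$. Put $t_0=-1$ and
\[
I_{2k-1}=[t_{k-1}+1,\,t_k),\qquad I_{2k}=[t_k,\,t_k+1).
\]
These are disjoint subintervals of $[0,2^\rho)$, and the separation of the keys gives $z_i\in I_i$.

For $k\le\min\{m,S/2\}$, store $t_k=z_{2k}-y_{2k}/(2C)$ as a real entry of the record, and define $\Psi(z)=2C(z-t_k)$ on $I_{2k}$. This entry encodes both the position and the label of the sample. For the other $k$, store $t_k=\lfloor z_{2k}\rfloor$ in $\rho$ bits. On every remaining interval $I_i$ define $\Psi=y_i$. Store this label as a real entry if one is left, and in $\lceil c\rceil$ bits otherwise. Let $\Psi=0$ outside the intervals. Then (D1) holds.

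The anchors and stored labels are affine functions of the record, and these functions are the same for all blocks. A constant piece of $\Psi$ has the form $y_i\one[z\ge t]-y_i\one[z\ge t']$, and a sloped piece equals
\[
2C\bigl(\sigma(z-t_k)-\sigma(z-t_k-1)-\one[z\ge t_k+1]\bigr).
\]
Each piece takes four neurons, so (D2) holds.

The number of bits used is $[S/2-m]_+\rho+[S-m]_+\lceil c\rceil$. With $\kappa=S/m\le(1-2\eta)\Phi$, this is at most
\[
m\bigl(\psi(\kappa)+[\kappa/2-1]_+[\rho-s]_++\kappa\bigr).
\]
The function $\psi$ of \eqref{eq:psi} is convex, with $\psi(0)=0$ and $\psi(\Phi)=H/2$. Hence $\psi(\kappa)\le(1-2\eta)H/2$. Moreover $\kappa\le\Phi\le2+H/(s+2c)$, so the other two terms are $o(H)$ by (i). The bits therefore fit within \eqref{eq:budget}.

\medskip\noindent\textbf{Case (ii).}
Here anchors may cost more than the labels, so we encode many labels at once. Let $U=\{0,\dots,2^\rho-1\}$ and
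\[
k=\lfloor\lambda/(2c)\rfloor,\qquad R=\lceil k(\rho+c)C^k\rceil .
\]
Then $kc=(1/2+o(1))\lambda$, $\log R=kc+o(\lambda)$ and $\rho=o(\lambda)$.

There are tables $G_0,\dots,G_{R-1}:U\to[C]$ such that every labeling of at most $k$ elements of $U$ agrees with one of them. To see this, choose the tables independently and uniformly. There are at most $(2^\rho C)^k$ nonempty labelings to consider, so the probability of failure is at most $2^{k(\rho+c)}\exp(-RC^{-k})<1$. We use the same tables for all blocks.

The keys of a block have distinct integer parts. Divide them into $n=\lceil S/k\rceil$ consecutive groups of size at most $k$. For the $i$-th group, store the integer part $t_i$ of its first key. Also store an index $r_i$ such that $G_{r_i}(\lfloor z\rfloor)$ is the label of $z$ for each key $z$ in the group. Since $s=0$, we have $\Phi=1+H/(2c)$, so $Sc=(1-2\eta+o(1))mH/2$ and $S/k\to\infty$. The number of bits used is
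\[
n\bigl(\rho+\lceil\log R\rceil\bigr)=(1+o(1))Sc,
\]
which fits within \eqref{eq:budget}.

Put $t_{n+1}=2^\rho$. For all $u\in U$ in parallel, compute
\[
r(u)=\sum_{i=1}^nr_i\,\one[t_i\le u<t_{i+1}],\qquad\text{and then}\qquad Y_u=G_{r(u)}(u).
\]
By Lemma~\ref{lem:tools}(2) and (3), this takes two layers of width at most $2^\rho(4S+2R)=W^{1/2+o(1)}$. The function $\Psi(z)=\sum_{u\in U}Y_u\one[u\le z<u+1]$ satisfies (D1). It is computed from the $Y_u$ and $z$ by $4\cdot2^\rho\le128S^2$ neurons, which gives (D2).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:memory}}\label{sec:memory}

\begin{proof}
After one affine rescaling, which can be undone at the end, all real entries of all records lie in $(0,1)$. Divide the bits of each record into strings of lengths $\mu(m-\ell)$, $\ell\in[m]$. Let $V_\ell(a,b)>0$ be the number whose integer part has the $\ell$-th string as its binary expansion, and whose fractional part is the $\ell$-th real entry. Put $V_0=1$.

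We build layers of $A$ neurons in which exactly one neuron is nonzero, and carry $a,a^2,b,b^2$ beside them. At layer $\ell_0+1$, take
\[
h_i=\sigma\bigl(1-(i-a)^2\bigr)=V_0\,\one[i=a],\qquad i\in[A].
\]
If a layer has outputs $h_i=V_{\ell-1}(a,b)\one[i=a]$, define the next one by
\[
h'_k=\sigma\Bigl(\sum_{i=1}^A\frac{V_\ell(i,k)}{V_{\ell-1}(i,k)}\,h_i-M(k-b)^2\Bigr),\qquad k\in[A].
\]
The argument is affine in $h,b,b^2$. It equals $V_\ell(a,b)$ for $k=b$, and is negative for $k\ne b$. Thus $h'_k=V_\ell(a,b)\one[k=b]$. The following layer is built in the same way with the roles of $a$ and $b$ exchanged, and so on. Summing the $A$ outputs shows that $V_\ell(a,b)$ is available at layer $\ell_0+1+\ell$.

From that layer on, apply $m-\ell$ successive reductions of radix $2^\mu$ to $V_\ell(a,b)$, with moduli $2^{\mu(m-\ell-1)},\dots,2^\mu,1$. By Lemma~\ref{lem:tools}(3), each makes $\mu$ further bits available, and we carry these. At layer $\ell_0+m+1$, the remainder is the $\ell$-th real entry. Every layer contains at most $m$ reductions and carries at most $\mu m^2$ bits, which gives the stated width.
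\end{proof}

\section{Optimality}\label{sec:opt}

Restricting a network to a coordinate axis does not increase its width or depth, so it suffices to prove lower bounds for $d=1$. Let $W\ge2$ and $L\ge1$ be arbitrary. By adding zero weights, we may assume that all hidden layers have width $W$. Networks are then functions $f_\theta$ with $\theta\in\R^P$, where
\[
P=(L-1)W^2+(L+2)W+1,\qquad (L+2)W\le P\le2W^2L .
\]
Put
\[
\Lambda=P\,(L/2+6)\log(22WL).
\]
We need two facts about polynomials. The first is a form of Warren's bound \cite[Lemma 17]{BHLM}, and the second is due to Milnor \cite[Theorem 3]{Milnor}.

\begin{lemma}\label{lem:alg}
Let $p_1,\dots,p_k$ be real polynomials in $n$ variables.
\begin{enumerate}
\item[(1)] If $k\ge n$ and all degrees are at most $D\ge1$, then $(\one[p_i\ge0])_{i\in[k]}$ takes at most $2(2ekD/n)^n$ values.
\item[(2)] If the degrees sum to at most $D$, then $\{p_1\ge0,\dots,p_k\ge0\}$ has at most $\frac12(D+2)(D+1)^{n-1}$ connected components.
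\end{enumerate}
\end{lemma}

The next lemma says that a memorizable dataset can be fitted approximately by a network described by $P$ of its samples and $\Lambda$ further bits. The important point is that $\Lambda$ does not depend on $\delta$ or $C$. The use of a maximal set of active constraints is a standard device in real algebraic geometry \cite[Section 13.1]{BPR}.

\begin{lemma}\label{lem:compress}
Let $\Omega\subset\R\times[C]$ be finite. To each $I\subset\Omega$ with $|I|\le P$ one can assign a family $\mathcal F_I$ of at most $2^\Lambda$ networks in $\NN(W,L)$ so that the following holds. If some network in $\NN(W,L)$ has error at most $1/4$ on every sample of $\mathcal D\subset\Omega$, then there are $I\subset\mathcal D$ with $|I|\le P$ and $f\in\mathcal F_I$ such that $|f(x)-y|<1/2$ for all $(x,y)\in\mathcal D$.
\end{lemma}

\begin{proof}
\textbf{(i) The families.}
For $\omega=(x,y)\in\Omega$ let $g_\omega(\theta)=|f_\theta(x)-y|$. These functions are locally Lipschitz, so any $P+1$ of them map $\R^P$ onto a null set in $\R^{P+1}$. We can therefore choose numbers $\epsilon_\omega\in(1/4,1/2)$ such that
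\[
Z_I=\{\theta: g_\omega(\theta)=\epsilon_\omega\text{ for all }\omega\in I\}
\]
is empty whenever $|I|>P$. Form $\mathcal F_I$ by taking one parameter vector from each connected component of $Z_I$, where $Z_\emptyset=\R^P$.

Given $\mathcal D$, the set $\Theta=\{\theta:g_\omega(\theta)\le\epsilon_\omega\text{ for all }\omega\in\mathcal D\}$ is closed and nonempty. Choose $\theta\in\Theta$ for which the set $I\subset\mathcal D$ of constraints holding with equality is as large as possible. Then $|I|\le P$. Let $Z$ be the component of $Z_I$ containing $\theta$. By maximality, all constraints in $\mathcal D\setminus I$ are strict at every point of $Z\cap\Theta$. Hence $Z\cap\Theta$ is both open and closed in $Z$, and so $Z\subset\Theta$. The representative of $Z$ is the required network.

\medskip\noindent\textbf{(ii) Activation patterns.}
Let $1\le|I|\le P$, and list the inputs of $I$, with repetitions, so that there are exactly $P$ of them. An activation pattern records which hidden preactivations are nonnegative at these inputs. We count patterns one layer at a time, following \cite{BHLM}.

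The first $\ell$ layers have $P_\ell=2W+(\ell-1)W(W+1)$ parameters. Once the pattern of the earlier layers is fixed, the $PW$ preactivations of layer $\ell$ are polynomials of degree at most $\ell$ in these parameters. By Lemma~\ref{lem:alg}(1), the number of patterns is at most
\[
\prod_{\ell=1}^L2\Bigl(\frac{2ePW\ell}{P_\ell}\Bigr)^{P_\ell}.
\]
For $\ell\ge2$ we have $P_\ell\ge\ell W^2/2$, so the base is at most $8eWL\le22WL$. For $\ell=1$ it is $eP\le(22WL)^2$. Also $P_1\le P$, $2^L\le(22WL)^P$, and
\[
\sum_{\ell=1}^LP_\ell=\frac{L(P+W-1)}2\le\frac{P(L+1)}2 .
\]
There are therefore at most $(22WL)^{P(L/2+3)}$ patterns.

\medskip\noindent\textbf{(iii) Components.}
Fix a pattern. Replacing each ReLU by the identity or by zero, as the pattern prescribes, turns all preactivations and outputs at the listed inputs into polynomials in $\theta$. Require each preactivation polynomial to be $\ge0$ or $\le0$ accordingly. By induction on the layers, the polynomials equal the true values on this closed set. Its intersection with $Z_I$ is obtained by adding the equations $(f_\theta(x)-y)^2=\epsilon_\omega^2$ for $\omega=(x,y)\in I$, each written as two inequalities. The degrees sum to at most
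\[
PWL\cdot L+2P\cdot2(L+1)\le10(WL)^3 .
\]
By Lemma~\ref{lem:alg}(2), the intersection has at most $(22WL)^{3P}$ components. These intersections cover $Z_I$, so $|\mathcal F_I|\le(22WL)^{P(L/2+6)}=2^\Lambda$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $W,C,N\ge2$, $L\ge1$ and $(N-1)\delta\le2$. Consider the grid
\[
x_i=-1+(i-1)\delta,\qquad1\le i\le\lfloor2/\delta\rfloor+1 .
\]
Suppose that any $N$ grid points with any labels in $[C]$ can be fitted with error at most $1/4$ by a network in $\NN(W,L)$. Then
\begin{equation}\label{eq:single}
(N-P)\,c\le\Lambda+P\log(N+1).
\end{equation}
Moreover, let $n=\lfloor N/2\rfloor$ and $\tilde s=\log(\delta^{-1})-L\log(W+1)$. If $n\ge P$, then
\begin{equation}\label{eq:pair}
(n-P)\,\tilde s+(2n-P)\,c\le\Lambda+7n .
\end{equation}
\end{theorem}

\begin{proof}
The grid has at least $N$ points, so the hypothesis also holds for smaller sets of grid points. Apply Lemma~\ref{lem:compress} to the set $\Omega$ of all labeled grid points.

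\medskip\noindent\textbf{(i) Fixed inputs.}
Each of the $C^N$ labelings of $x_1,\dots,x_N$ is obtained by rounding a member of some $\mathcal F_I$, where $I$ consists of at most $P$ of these points with labels. There are at most $(NC+1)^P$ such sets $I$. Thus $C^N\le(N+1)^PC^P2^\Lambda$, which is \eqref{eq:single}.

\medskip\noindent\textbf{(ii) Close pairs.}
We use the datasets from the proof of \cite[Theorem 3.2]{YY}. Let $T$ be the number of pairs $(x_{2j-1},x_{2j})$ in the grid, so that $T\ge n$ and $T\ge1/(2\delta)$. Select $n$ pairs. In each, give the left point a label at most $\lfloor C/2\rfloor$, and the right point a label greater than $\lfloor C/2\rfloor$. The number of resulting datasets is
\begin{equation}\label{eq:count}
\binom Tn\bigl(\lfloor C/2\rfloor\lceil C/2\rceil\bigr)^n\ge\Bigl(\frac{TC^2}{5n}\Bigr)^n .
\end{equation}

Say that $f$ \emph{crosses} the $j$-th pair if $f(x_{2j-1})<\lfloor C/2\rfloor+\frac12<f(x_{2j})$. Each layer divides an interval of linearity into at most $W+1$ parts, so a network has at most $K=(W+1)^L$ linear pieces. Every crossed pair encloses a point where $f=\lfloor C/2\rfloor+\frac12$. Two such points from different pairs cannot lie in one piece, because $f$ is not constant between them. So a network crosses at most $K$ pairs.

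Take one of the datasets, and let $I$ and $f$ be given by Lemma~\ref{lem:compress}. Then $f$ crosses all $n$ pairs and determines their labels by rounding. The dataset is therefore specified by the following choices:
\begin{enumerate}
\item[(1)] $P$ of its pairs which together contain all inputs of $I$, in at most $T^P/P!$ ways;
\item[(2)] the inputs of $I$ among these $2P$ points, and their labels, in at most $4^PC^P$ ways;
\item[(3)] the network $f\in\mathcal F_I$, in at most $2^\Lambda$ ways;
\item[(4)] the other $n-P$ pairs among those crossed by $f$, in at most $K^{n-P}/(n-P)!$ ways.
\end{enumerate}
We have $1/(P!\,(n-P)!)\le2^n/n!\le(2e/n)^n$. Comparison with \eqref{eq:count} gives
\[
(T/K)^{n-P}C^{2n-P}\le(10e)^n\,4^P\,2^\Lambda .
\]
Since $\log(T/K)\ge\tilde s-1$, the left side of \eqref{eq:pair} is at most $\Lambda+n\log(10e)+n+P\le\Lambda+7n$.
\end{proof}

In particular, if $\tilde s>7$, then the hypothesis of Theorem~\ref{thm:lower} implies
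\begin{equation}\label{eq:sontag}
N\le2P+1+P\,\frac{(L+16)\log(22WL)}{\log(\delta^{-1})-L\log(W+1)-7}.
\end{equation}
This is clear if $n<P$. Otherwise \eqref{eq:pair} gives $(n-P)(\tilde s-7)\le\Lambda+7P\le P(L/2+8)\log(22WL)$, and $N\le2n+1$. Inequality \eqref{eq:sontag} requires no relation between width and depth. It gives $P\gtrsim N$ as soon as $\log(\delta^{-1})$ exceeds a large constant times $L\log(WL)$, and it recovers Sontag's bound $N\le2P+1$ for these networks as $\delta\to0$.

We can now show that the constant in Theorem~\ref{thm:upper} is optimal.

\begin{corollary}\label{cor:exact}
Fix $\varepsilon\in(0,1)$ and assume \eqref{eq:regime}. For all sufficiently late terms, if $N\ge(1+\varepsilon)\Phi W^2L$ and $(N-1)\delta\le2$, then some admissible dataset of $N$ samples cannot be fitted by $\NN(W,L)$, even with error $1/4$. Consequently, \eqref{eq:main} holds when $\delta\le W^{-3}$.
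\end{corollary}

\begin{proof}
Suppose that the first assertion fails along a subsequence. Then the hypothesis of Theorem~\ref{thm:lower} holds. It is preserved when $N$ decreases, so we may take $N=\lceil(1+\varepsilon)\Phi W^2L\rceil\le W^3$. Under \eqref{eq:regime},
\[
P=(1+o(1))W^2L,\qquad\Lambda=(1+o(1))PH/2,\qquad\log(N+1)=o(H).
\]
If $s=0$ or $2c\ge H$, then $\Phi=1+H/(2c)$. Inequality \eqref{eq:single} gives $N\le(1+o(1))P\Phi$, a contradiction.

Otherwise $\Phi=(H+2s+2c)/(s+2c)>2$, so $n\ge P$ for late terms. Also $s+c\to\infty$ by \eqref{eq:regime}, and $\tilde s=s-L\log(1+1/W)=s-o(1)$. Now \eqref{eq:pair} yields
\[
N\le2n+1\le\frac{2\Lambda+2P(\tilde s+c)}{\tilde s+2c-7}+1=(1+o(1))P\Phi,
\]
again a contradiction.

If $\delta\le W^{-3}$, then $N=\lceil(1+\varepsilon)\Phi W^2L\rceil$ satisfies $(N-1)\delta\le2$. The first assertion and Theorem~\ref{thm:upper} then give \eqref{eq:main}.
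\end{proof}

Table~\ref{tab} lists the principal cases. The second and third rows show that, for $L=o(\log W)$, the transition lies within an arbitrarily small power of $W$ of $\delta=W^{-L}$. The last row shows that for large label sets, arbitrarily close inputs are asymptotically as easy as polynomially separated ones.

\begin{table}[htbp]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\caption{Asymptotic capacity when $L\to\infty$ and $L=W^{o(1)}$. Here $\alpha,\beta,t>0$ are fixed.}\label{tab}
\begin{tabular}{lll}
\toprule
Separation & Labels & $N^*/(W^2L)$\\
\midrule
$\delta=W^{-\alpha L}$, $\alpha<1$ & $C$ fixed & $L\log W/(2\log C)$\\
$\delta=W^{-(L-t)}$, $L=o(\log W)$ & $C$ fixed & $L\log W/(2\log C)$\\
$\delta=W^{-(L+t)}$, $L=o(\log W)$ & $C$ fixed & $L/t$\\
$\delta=W^{-\alpha L}$, $\alpha>1$ & $C$ fixed & $2+1/(\alpha-1)$\\
$\delta=W^{-\alpha L}$ & $C=\lceil W^{\beta L}\rceil$, $\beta\le1/2$ & $2+(1-2\beta)/([\alpha-1]_++2\beta)$\\
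any $\delta\le W^{-3}$ & $C=\lceil W^{\beta L}\rceil$, $\beta\ge1/2$ & $1+1/(2\beta)$\\
\bottomrule
\end{tabular}
\end{table}

Finally, consider the regime emphasized in \cite{YY}, where $\log(\delta^{-1})\asymp\log N$, $\log C\lesssim\log N$ and $(N-1)\delta\le2$. Let $L\to\infty$ with $L=N^{o(1)}$. For widths $W=N^{1/2+o(1)}$, condition \eqref{eq:regime} holds with $s=0$ and $c=o(H)$. By Theorem~\ref{thm:upper} and Corollary~\ref{cor:exact}, the least sufficient width satisfies
\[
W^2L^2=(4+o(1))\,\frac{N\log C}{\log N}.
\]
So the gap of order $\log N/\log C$ left in \cite{YY} closes in favor of their lower bound.

\section{Conclusion}\label{sec:end}

For wide and deep ReLU networks, we have found the asymptotic memorization capacity as a function of the separation distance and the number of labels. Separation has no first-order cost until $\delta^{-1}$ approaches $W^L$. Beyond that point, and as long as $C<W^{L/2}$, datasets made of close pairs are asymptotically the hardest, and the capacity decreases along an explicit curve to two samples per parameter.

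Three questions remain. First, we do not determine the capacity when $|\log(\delta^{-1})-L\log W|+\log C=O(L+\log\log W)$. In this window, the division of the width between our two branches affects the leading term. Second, when $L$ is a power of $W$ or larger, the factor $\log(WL)$ in our lower bound is no longer asymptotic to $\log W$, and we do not know which is correct. Third, the construction uses weights of unrestricted size and precision, and it would be interesting to know how bounds on them change \eqref{eq:Phi}.

\end{document}
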